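# Obvious Joint Manipulations in Cake-Cutting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ortega and Segal-Halevi showed that a cake can be divided proportionally by a mechanism in which no single agent can raise his best-case or worst-case utility by lying. We show that this fails for two agents who lie together, each judging the lie by his own best case. Suppose that a deterministic mechanism accepts all positive piecewise-constant densities and guarantees each of three agents a fixed positive share, however small. Then two of them have a joint report that strictly raises both best cases. This holds for direct and indirect mechanisms, even if cake may be discarded. If the mechanism is envy-free and proportional, with $n\ge3$ agents, two agents can each raise their best case from at most $1/2$ to almost $1$, and this factor of two is optimal. The two best cases may occur under different reports of the other agents, and this freedom is essential. For piecewise-constant densities, we give an envy-free mechanism in which no proper coalition can raise a member's worst case, or exceed the best cases of all its members at once.

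## 1. Introduction

Since Steinhaus (1948), cake-cutting has been the standard model for dividing a heterogeneous good, such as an estate among heirs. Fair divisions are easy to find when the agents describe their preferences honestly, but honesty is hard to enforce. A deterministic strategy-proof protocol that uses the standard queries must leave some agent with nothing (Brânzei and Miltersen, 2015). Even a deterministic mechanism that receives complete valuations cannot be both strategy-proof and proportional for two agents (Bu, Song and Tao, 2023).

Troyan and Morrill (2020) proposed to rule out only *obvious* manipulations, those that improve an agent's best or worst case. Ortega and Segal-Halevi (2019) showed that this weaker requirement, *not-obvious manipulability* (NOM), is compatible with fairness. Their leftmost leaves mechanism is proportional and NOM. The Nash-optimal mechanism is envy-free, Pareto-optimal and NOM. These results concern an agent who acts alone. Heirs and business partners, however, can agree on what to say.

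In this paper, we show that no positive guarantee to three agents survives such agreements. We call a joint report obvious if it is obvious for each agent who takes part in it. We consider deterministic mechanisms that accept all positive piecewise-constant densities. Among these, every proportional mechanism for $n\ge3$ agents is obviously manipulable by two agents with identical preferences (Theorem 1). Our main result is that lowering the fairness standard does not help: a mechanism that no pair can obviously manipulate guarantees a positive share to at most two agents (Theorem 2). The number two is attained. Each partner in these manipulations may be hoping for a different behavior of the remaining agents, and Theorem 3 shows that envy-freeness becomes possible again if they must count on the same one.

## 2. Related Literature

Three lines of research are relevant.

The first studies strategy-proofness in cake-cutting. The theorem of Brânzei and Miltersen (2015) concerns protocols in the query model of Robertson and Webb (1998). The theorem of Bu, Song and Tao (2023) covers direct mechanisms for two agents, and extends to guarantees sufficiently close to $1/2$. Chen et al. (2013) obtain strategy-proofness and envy-freeness by restricting the agents to piecewise-uniform valuations. Our Theorem 2 allows any form of communication and any positive guarantee. It concerns a different incentive property, so it does not imply those impossibility theorems.

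The second studies obvious manipulations. The closest work is that of Ortega and Segal-Halevi (2019), whose model we follow. Psomas and Verma (2022) show that NOM is compatible with efficiency and envy-freeness up to one item for indivisible goods. Aziz and Lam (2021) study voting rules, and Archbold, de Keijzer and Ventre (2023) study extensive-form mechanisms. These results concern a single manipulator. We know of no earlier result on obvious manipulations by coalitions in cake-cutting.

The third studies agents who compare sets of possible outcomes. Comparison by best and worst elements is used by Duggan and Schwartz (2000). In group versions of such properties, each member of a coalition compares the two sets by his own preferences (Brandt, 2011). We follow this convention.

We borrow two techniques. One is the use of Ramsey's theorem to make an arbitrary algorithm behave uniformly on an ordered set, as in Alon et al. (2019). The other is to let a sum of reports modulo an integer select the outcome, as in implementation theory (Saijo, 1988).

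## 3. Model

### 3.1. Outcomes, agents and types

The cake is $[0,1]$ and the set of agents is $N=\{1,\dots,n\}$. A *piece* is a finite union of intervals. An *allocation* is a list of $n$ pieces with disjoint interiors. It need not cover the cake. We ignore the endpoints of pieces, and write $|E|$ for the length of a set $E$.

A *type* is a non-atomic probability measure on the cake. A type is *simple* if it has a strictly positive, piecewise-constant density. Throughout, the set $\Theta$ of admissible types is any set that contains all simple types.

We use one approximation fact. If $\mu$ is a probability measure with a density and $\eta>0$, then some simple type $u$ satisfies $|u(E)-\mu(E)|\le\eta$ for all measurable $E$. This holds because step functions are dense in $L^1$. We then say that $u$ is *$\eta$-close* to $\mu$.

### 3.2. Mechanisms

A *mechanism* $M$ assigns an allocation $(M_1(\theta),\dots,M_n(\theta))$ to every profile $\theta\in\Theta^n$. All mechanisms in this paper are deterministic.

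An indirect mechanism, such as a Robertson–Webb protocol, defines such a map: let every agent $i$ answer all queries as type $\theta_i$ would. Our negative results therefore cover indirect mechanisms too. The manipulations we find are agreed on before the first query, and use no information revealed during play.

The mechanism *guarantees $\alpha$* to agent $i$ if $\theta_i(M_i(\theta))\ge\alpha$ for all $\theta$. It is *proportional* if it guarantees $1/n$ to every agent. It is *envy-free* if $\theta_i(M_i(\theta))\ge\theta_i(M_j(\theta))$ for all $i,j$ and $\theta$. An envy-free mechanism that allocates the whole cake is proportional.

The *Nash-optimal mechanism* selects an allocation that maximizes the product of the utilities. We use it only for piecewise-constant densities. There a maximizer exists, since only each agent's fraction of finitely many segments matters, and we take it to cover the cake. Every maximizer is Pareto-optimal and envy-free (Segal-Halevi and Sziklai, 2019).

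### 3.3. Manipulations

Let $C\subseteq N$ be a nonempty coalition with true types $u_C$. A *scenario* is a list $\theta_{-C}$ of types for the agents outside $C$. The best and worst cases of member $i$ under a joint report $\theta_C$ are
$$
B_i(\theta_C;u_i)=\sup_{\theta_{-C}}u_i\big(M_i(\theta_C,\theta_{-C})\big),\qquad
W_i(\theta_C;u_i)=\inf_{\theta_{-C}}u_i\big(M_i(\theta_C,\theta_{-C})\big).
$$
The report $\theta_C$ is an *obvious manipulation* for $C$ if every member $i$ satisfies
$$
B_i(\theta_C;u_i)>B_i(u_C;u_i)\quad\text{or}\quad W_i(\theta_C;u_i)>W_i(u_C;u_i).
$$
For $|C|=1$, the absence of obvious manipulations is NOM.

Every member must gain strictly, and there are no side payments or later exchanges of cake. On the other hand, each member computes his own best case. We do not require a single scenario in which all members gain, so an obvious joint manipulation need not violate group strategy-proofness. Section 6 returns to this distinction.

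## 4. Results

We begin with an example. In each period of leftmost leaves, each of the $r$ remaining agents marks a prefix worth $1/r$ of his value for the remaining cake. The agent with the shortest prefix takes it, and ties favor the lowest index.

Let $n=3$, and let agents 1 and 2 both value only $[0.4,0.5]$. If they are truthful, neither can get more than $2/3$, because the other is guaranteed $1/3$. Suppose that both report the uniform type instead.

- If agent 3 is uniform on $[0,0.3]$, then agent 1 receives $[0.1,0.55]$.
- If agent 3 is uniform on $[0.9,1]$, then agent 2 receives $[1/3,2/3]$.

Each partner now has best case $1$. The cause is that agent 3 can move a part of the cake from one partner to the other.

To state this in general, define the *territory* of $i$ against $j$ as the open set
$$
T_{ij}(\theta_i,\theta_j)=\bigcup_{\theta_{-\{i,j\}}}\operatorname{int}M_i\big(\theta_i,\theta_j,\theta_{-\{i,j\}}\big).
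$$
For the coalition $\{i,j\}$ and any type $u$, we have
$$
B_i\big((\theta_i,\theta_j);u\big)\le u\big(T_{ij}(\theta_i,\theta_j)\big).\tag{1}
$$
Call the pair $\{i,j\}$ *separated* if $T_{ij}(\theta_i,\theta_j)$ and $T_{ji}(\theta_j,\theta_i)$ are disjoint for all simple $\theta_i,\theta_j$. This is a form of independence of irrelevant alternatives: which of the two may receive a given point is decided by their own reports alone.

**Lemma 1.** *Suppose that $M$ guarantees $\alpha>0$ to both $i$ and $j$, and that $\{i,j\}$ is not separated. For every $\varepsilon\in(0,\alpha)$ there is a simple type $u$ with the following property. If both agents have type $u$, some joint report raises each one's best case from at most $1-\alpha$ to at least $1-\varepsilon$. If $M$ is also envy-free, their truthful best cases are at most $1/2$.*

*Proof.* Take a report $(\theta_i,\theta_j)$ whose territories intersect. Some interval $Z$ of positive length goes to $i$ in one scenario and to $j$ in another. Let $u$ spread mass $1-\varepsilon$ uniformly over $Z$, and mass $\varepsilon$ uniformly over the cake. Under $(\theta_i,\theta_j)$, both best cases are at least $1-\varepsilon$.

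Under the truthful report, each agent's partner receives a piece of $u$-value at least $\alpha$, which leaves at most $1-\alpha$. If $M$ is envy-free, the two pieces have equal $u$-value, so each is worth at most $1/2$. ∎

Our first theorem shows that the example cannot be avoided. For $n\ge3$, let
$$
\alpha_n=\max_{0\le p\le1}\,p(1-p)^{n-2}=\frac{(n-2)^{n-2}}{(n-1)^{n-1}}.
$$
Then $\alpha_3=1/4$ and $n\alpha_n\to1/e$. Moreover, $\alpha_n\le(n-2)/(n-1)^2<1/n$, so the theorem covers every proportional mechanism.

**Theorem 1.** *Let $n\ge3$, let $\Theta$ contain all simple types, and let $M$ guarantee $\alpha>\alpha_n$ to every agent. For every $\varepsilon\in(0,\alpha)$, some two agents with the same simple type have a joint report that raises each one's best case from at most $1-\alpha$ to at least $1-\varepsilon$. If $M$ is also envy-free, the increase is from at most $1/2$.*

*Proof.* By Lemma 1, it suffices to show that some pair is not separated. Suppose that all pairs are separated. For distinct agents $i,k$, let
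$$
p_{ik}=\inf\big\{\theta_i\big(T_{ik}(\theta_i,\theta_k)\big):\theta_i,\theta_k\text{ simple}\big\}.
$$
We claim that
$$
\alpha\le p_{ik}\prod_{j\ne i,k}(1-p_{ji}).\tag{2}
$$

Fix $\eta>0$. Choose simple $\theta_i,\theta_k$ such that $S=T_{ik}(\theta_i,\theta_k)$ has $\theta_i(S)\le p_{ik}+\eta$. We choose the types of the other agents one at a time, shrinking $S$ as we go.

For the next agent $j$, let $\theta_j$ be a simple type that is $\eta$-close to $\theta_i$ conditioned on the current set $S$. The territory $T_{ji}(\theta_j,\theta_i)$ has $\theta_j$-value at least $p_{ji}$. It therefore contains at least a fraction $p_{ji}-\eta$ of the $\theta_i$-value of $S$. By separation,
$$
\theta_i\big(S\cap T_{ij}(\theta_i,\theta_j)\big)\le(1-p_{ji}+\eta)\,\theta_i(S).
$$
(If $\theta_i(S)=0$, any simple $\theta_j$ satisfies this inequality.) Replace $S$ by $S\cap T_{ij}(\theta_i,\theta_j)$ and continue.

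At the resulting profile, the piece of $i$ lies in all his territories, and hence in the final set $S$. Thus $\alpha\le(p_{ik}+\eta)\prod_{j\ne i,k}(1-p_{ji}+\eta)$. Letting $\eta\to0$ gives (2).

Now multiply (2) over all $n(n-1)$ ordered pairs. Each factor $p_{ik}$ appears once, and each factor $1-p_{ik}$ appears $n-2$ times. Hence
$$
\alpha^{n(n-1)}\le\prod_{i\ne k}p_{ik}(1-p_{ik})^{n-2}\le\alpha_n^{\,n(n-1)},
$$
which contradicts $\alpha>\alpha_n$. ∎

Theorem 1 leaves room for mechanisms that guarantee a small fraction of the proportional share. Our main result excludes these as well.

**Theorem 2.** *Let $n\ge3$, let $\Theta$ contain all simple types, and let $M$ guarantee some $\alpha>0$ to each of three agents. Then, for some simple true types, two of these agents have a joint report that strictly raises both of their best cases.*

*Consequently, a mechanism that no pair can obviously manipulate guarantees a positive share to at most two agents.*

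We make three remarks before the proof. In the first two, $\Theta$ is the set of all types with piecewise-constant densities.

First, two agents can be protected. Apply the Nash-optimal mechanism to agents 1 and 2, and give nothing to the others. This guarantees $1/2$ to both. Neither has an obvious manipulation on his own, by Theorem 3 of Ortega and Segal-Halevi (2019), whose proof applies to this domain. Together they face no uncertainty, and Pareto-optimality prevents both from gaining. Every other coalition contains an agent who always receives nothing. So no coalition has an obvious manipulation.

Second, the factor of two that Theorem 1 gives for envy-free mechanisms is optimal. Consider the Nash-optimal mechanism, a truthful pair $\{i,j\}$, and a scenario in which all other agents value only a short interval $J$. By Pareto-optimality, the pieces of $i$ and $j$ together are worth at least $1-u_i(J)$ to $i$. By envy-freeness, $i$ receives at least half of this. As $J$ shrinks, we see that his truthful best case is at least $1/2$. No joint report can more than double it.

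Third, Theorem 2 assumes no efficiency, symmetry, continuity or connectedness, and it uses only the best-case half of the definition. Its conclusion is that, among any three agents, one has truthful utilities with infimum zero. It does not say that he ever receives exactly zero.

## 5. Proof of Theorem 2

Let agents 1, 2 and 3 be guaranteed $\alpha>0$. We first show that this guarantee alone forces the mechanism to have many outcomes: on a suitable list of small intervals, any two of the three agents can receive any split into a prefix and a suffix. A pair that cannot manipulate must do as well as these splits. For suitable types, this forces its two territories to be almost a prefix and a suffix. We then show that such territories squeeze out an agent whose type lies between two others.

We use the theorem of Ramsey (1930). For all positive integers $r,c,\ell$ there is an integer $K$ with the following property. Whenever the $r$-element subsets of $\{1,\dots,K\}$ are colored with $c$ colors, some $\ell$-element set has all its $r$-element subsets of the same color.

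**Lemma 2.** *For every positive integer $k$ there are disjoint nonempty open intervals $Z_1,\dots,Z_k$ with the following property. For all distinct $i,j\in\{1,2,3\}$ and every $r\in\{0,\dots,k\}$, some profile $\theta$ of simple types satisfies*
$$
Z_1\cup\dots\cup Z_r\subseteq M_i(\theta),\qquad Z_{r+1}\cup\dots\cup Z_k\subseteq M_j(\theta).
$$

*Proof.* Let $m=\lceil2k/\alpha\rceil$. Take $K$ from Ramsey's theorem for subsets of size $2m$, with $\binom mk^{12}$ colors and $\ell=(2m+1)k+2m$. Start with any $K$ disjoint nonempty open intervals $I_1,\dots,I_K$ in the cake.

We process, in any order, all triples $(i,j,S)$ in which $i,j\in\{1,2,3\}$ are distinct and $S\subseteq\{1,\dots,K\}$ has size $2m$. Each step shrinks some of the intervals.

To process $(i,j,S)$, let $S^-$ consist of the $m$ smallest elements of $S$, and $S^+$ of the $m$ largest. Define a profile $\theta$ as follows.

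- The type $\theta_i$ spreads mass $(1-\alpha/2)/m$ uniformly over each current interval $I_s$ with $s\in S^-$. It spreads mass $\alpha/2$ uniformly over the cake.
- The type $\theta_j$ is defined in the same way from $S^+$.
- All other agents are uniform.

Suppose that the interior of $M_i(\theta)$ meets exactly $q$ of the intervals indexed by $S^-$. Then $\alpha\le\theta_i(M_i(\theta))\le q/m+\alpha/2$, so $q\ge k$. Select $k$ of these intervals, and replace each by a nonempty open subinterval contained in $M_i(\theta)$. Do the same for $j$ and $S^+$. Since intervals only shrink, these inclusions remain true at the end of the process.

Now color each set $S$ by recording, for all six ordered pairs $(i,j)$, the ranks within $S$ of the indices selected for $i$ and for $j$. There are at most $\binom mk^{12}$ colors. Hence some set $H$ of size $\ell$ has all its $2m$-element subsets of the same color.

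Let $h_s$ be the $(2m+1)s$-th smallest element of $H$, for $s=1,\dots,k$, and let $Z_s$ be the final interval $I_{h_s}$. There are $2m$ elements of $H$ before $h_1$, between any two consecutive $h_s$, and after $h_k$.

Fix $i,j$ and $r$. In the common color, let the ranks selected for $i$ be $a_1<\dots<a_k\le m$, and let those selected for $j$ be $m<b_1<\dots<b_k$. The sequence
$$
a_1,\dots,a_r,\;b_{r+1},\dots,b_k
$$
is strictly increasing in $\{1,\dots,2m\}$. Using the spare elements of $H$, we can choose a $2m$-element set $S\subseteq H$ in which $h_1,\dots,h_k$ have exactly these ranks. The profile used in processing $(i,j,S)$ is the required one. ∎

Next we introduce a family of valuations for which efficient splits consist of a prefix and a suffix. For $a\in[0,1/2]$, let $\mu_a$ be the probability measure on $[0,1]$ with density
$$
f_a(x)=1+a(2x-1).
$$
All these densities lie between $1/2$ and $3/2$. The following lemma bounds the loss from any other split. The symbol $\triangle$ denotes symmetric difference.

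**Lemma 3.** *Let $0\le a<b\le1/2$, let $R\subseteq[0,1]$ be measurable, and let $t$ satisfy $\mu_a([0,t])=\mu_a(R)$. Then*
$$
\mu_b(R)-\mu_b([0,t])\ \ge\ \frac{b-a}{9}\,\big|R\,\triangle\,[0,t]\big|^2 .
$$

*Proof.* Put $E=R\,\triangle\,[0,t]$ and $\rho=f_b/f_a$. Then $\rho'=2(b-a)/f_a^2\ge8(b-a)/9$. Since $R$ and $[0,t]$ have the same $\mu_a$-value,
$$
\begin{aligned}
\mu_b(R)-\mu_b([0,t])
&=\int_0^1\big(\mathbf 1_R-\mathbf 1_{[0,t]}\big)\big(\rho-\rho(t)\big)f_a\,dx\\
&=\int_E|\rho-\rho(t)|\,f_a\,dx\ \ge\ \frac{4(b-a)}9\int_E|x-t|\,dx .
\end{aligned}
$$
The last integral is at least $|E|^2/4$, its value for an interval of length $|E|$ centered at $t$. ∎

We now prove the theorem. Suppose that, at all simple true types, no pair among agents 1, 2 and 3 can strictly raise both best cases. By Lemma 1, these three pairs are separated. Set
$$
\delta=\frac\alpha{12},\qquad L=\Big\lceil\frac3\alpha\Big\rceil+2,\qquad k=\Big\lceil\frac{72L}{\delta^2}\Big\rceil,\qquad\eta=\frac1{8k}.
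$$
Note that $\eta\le\alpha/4$.

Take $Z_1,\dots,Z_k$ from Lemma 2, and let $Z$ be their union. Let $\varphi:Z\to[0,1]$ map each $Z_r$ affinely onto $((r-1)/k,\,r/k)$. For a measurable subset $E$ of the cake, write $E^*=\varphi(E\cap Z)$. Disjoint sets have disjoint images.

For each $a$, the map $E\mapsto\mu_a(E^*)$ is a probability measure with a density. For $s=0,\dots,L$, put $a_s=s/(2L)$ and choose a simple type $v_s$ such that
$$
\big|v_s(E)-\mu_{a_s}(E^*)\big|\le\eta\quad\text{for all measurable }E.\tag{3}
$$
We assign these types to the three agents cyclically: let $i_s=1+(s\bmod3)$. For $s=0,\dots,L-1$, put
$$
R_s=\big(T_{i_s i_{s+1}}(v_s,v_{s+1})\big)^*,
$$
and define $t_s\in[0,1]$ by $\mu_{a_s}([0,t_s])=\mu_{a_s}(R_s)$.

**Lemma 4.** *For every $s\in\{0,\dots,L-1\}$, we have $|R_s\,\triangle\,[0,t_s]|\le\delta$.*

*Proof.* Abbreviate $i=i_s$, $j=i_{s+1}$, $a=a_s$, $b=a_{s+1}$, $R=R_s$ and $t=t_s$. Let
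$$
D=\mu_b(R)-\mu_b([0,t]).
$$
Let the true types of $i$ and $j$ be $v_s$ and $v_{s+1}$. By separation, the image of the territory of $j$ is disjoint from $R$. So (1) and (3) bound their truthful best cases by
$$
B_i\le\mu_a([0,t])+\eta,\qquad
B_j\le1-\mu_b(R)+\eta=\mu_b([t,1])-D+\eta.\tag{4}
$$

Suppose that $D\ge4/k$. Since $D\le\mu_b([t,1])\le\frac32(1-t)$, we have $1-t>2/k$. Thus some integer $r\le k$ satisfies $t+1/k\le r/k\le t+2/k$. Take the profile $\theta$ that Lemma 2 provides for $i,j,r$. By (3) and the bounds on the densities,
$$
v_s(M_i(\theta))\ge\mu_a([0,r/k])-\eta\ge\mu_a([0,t])+\frac1{2k}-\eta,
$$
$$
v_{s+1}(M_j(\theta))\ge\mu_b([r/k,1])-\eta\ge\mu_b([t,1])-\frac3k-\eta.
$$
As $2\eta=1/(4k)$, both quantities strictly exceed the corresponding bounds in (4). The joint report $(\theta_i,\theta_j)$ therefore raises both best cases, contrary to our assumption.

Hence $D<4/k$. Since $b-a=1/(2L)$, Lemma 3 gives $|R\,\triangle\,[0,t]|^2\le18LD<72L/k\le\delta^2$. ∎

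Finally, fix $s\in\{1,\dots,L-1\}$. The agents $i_{s-1},i_s,i_{s+1}$ are distinct. Let them report $v_{s-1},v_s,v_{s+1}$, and let all other agents report the uniform type. Let $X$ be the interior of the piece of the middle agent $i_s$.

The set $X$ lies in his territory against $i_{s+1}$, so $X^*\subseteq R_s$. It also lies in his territory against $i_{s-1}$, so by separation $X^*$ is disjoint from $R_{s-1}$. Lemma 4 now gives
$$
|X^*|\le|R_s\setminus R_{s-1}|\le\max\{t_s-t_{s-1},0\}+2\delta.
$$
The middle agent is guaranteed $\alpha$. By (3),
$$
\alpha\le v_s(X)\le\tfrac32|X^*|+\eta\le\tfrac32\max\{t_s-t_{s-1},0\}+\tfrac\alpha2 .
$$
Therefore $t_s-t_{s-1}\ge\alpha/3$. Summing over $s$ yields
$$
t_{L-1}-t_0\ge(L-1)\,\alpha/3>1,
$$
although both numbers lie in $[0,1]$. This contradiction proves Theorem 2. ∎

## 6. Manipulations with a common scenario

The proof uses two kinds of manipulation. In Lemma 4, both partners exceed their truthful best cases in the same scenario. In Lemma 1, they do so in different scenarios. We now show that the second kind is indispensable: a fair mechanism can exclude the first kind together with all worst-case gains.

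**Theorem 3.** *Let $n\ge2$, and let $\Theta$ be the set of all types with piecewise-constant densities. There is an envy-free direct mechanism that allocates the whole cake and has the following properties, for every coalition $C\ne N$, all true types $u_C$ and every joint report $\theta_C$.*

1. *No member's worst case is higher under $\theta_C$ than under $u_C$.*
2. *There is no scenario in which $\theta_C$ gives every member more than his truthful best case.*

*In particular, the mechanism is NOM.*

*Proof.* A *breakpoint* of a type is a point of $(0,1)$ at which its density changes value. The mechanism adds up the numbers of breakpoints of the $n$ reports.

- If the sum is even, it cuts the cake at all reported breakpoints. It divides each resulting segment into $n$ parts of equal length, one for each agent.
- If the sum is odd, it returns a Nash-optimal allocation.

In both cases the allocation is envy-free and covers the cake, so it is proportional.

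For the first property, fix a member $i$. His truthful worst case is at least $1/n$. Given $\theta_C$, let one agent outside $C$ report a type whose breakpoints include those of $u_i$, with one more if needed to make the sum even. Then $u_i$ has constant density on every segment, and $i$ receives exactly $1/n$. So his worst case under $\theta_C$ is at most $1/n$.

For the second property, we extend the argument of Lemma 4 of Ortega and Segal-Halevi (2019). Suppose that some outcome $Y$ has $u_i(Y_i)>B_i(u_C;u_i)$ for all $i\in C$. Choose an interval $J$ so short that $u_i(Y_i\setminus J)>B_i(u_C;u_i)$ for all $i\in C$.

Let the members be truthful, and let all other agents report types supported on $J$. One of them can add a breakpoint inside $J$, so we may assume that the sum is odd. The outcome $X$ is then Pareto-optimal, and $u_i(X_i)\le B_i(u_C;u_i)$ for each member $i$.

Now give $Y_i\setminus J$ to each member $i$, and $X_j\cap J$ to each other agent $j$. These pieces are disjoint. Every member is strictly better off than in $X$, and no other agent is worse off. This contradicts the Pareto-optimality of $X$. ∎

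## 7. Conclusion

Not-obvious manipulability allows a cake to be divided proportionally, and even without envy, as long as agents act alone. If two agents may agree on their reports, each with his own best case in mind, then a deterministic mechanism that accepts all simple types and resists such agreements can guarantee a positive share to at most two agents. Neither richer messages nor discarding cake removes this limit.

One intermediate notion remains open. One could count an obvious joint manipulation only if, in addition, there is a scenario in which every member gets more than the truthful report would give him *in that scenario*. Theorems 1 and 2 do not provide such a scenario, and Theorem 3 does not exclude one. We do not know whether a proportional mechanism for three or more agents can avoid all manipulations of this kind.
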